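# A Short Proof of the Pearson–Wathen Bound for a Schur Complement Approximation in PDE Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Pearson and Wathen introduced a factorized approximation to the Schur complement of a distributed optimal control problem. For symmetric positive definite mass and stiffness matrices, they proved that the preconditioned Schur complement has its eigenvalues in $[\frac12,1]$, whatever the mesh size and the regularization parameter. In this note we shorten the proof. The Schur complement and its approximation are $P+Q$ and $P+2Q$, where $P$ is visibly positive semidefinite and $Q$ is a positive multiple of the stiffness matrix. Every eigenvalue is therefore a weighted mean of $1$ and $\frac12$. The underlying identities occur in earlier work. Arranged in this way, they give both bounds in one step, with no diagonalization, matrix square root or Cauchy–Schwarz inequality.

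**Key words and phrases:** PDE constrained optimization; preconditioning; Schur complement; eigenvalue bounds.

## 1 Introduction

Discretizing a PDE constrained optimization problem produces a large saddle point system, and block preconditioners for such a system need an approximation of its Schur complement [1, 6]. The model problem is

$$\min_{y,u}\ \frac12\|y-\hat y\|_{L_2(\Omega)}^2+\frac\beta2\|u\|_{L_2(\Omega)}^2\quad\text{s.t.}\quad \mathcal Ly=u\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega.$$

Here the *control* $u$ steers the *state* $y$ towards a target $\hat y$, and $\beta>0$ is the *regularization parameter*. The elliptic operator $\mathcal L$ is self-adjoint and positive definite. If one finite element space is used for the state, control and adjoint variables, the optimality conditions are [3, 6]

$$\begin{bmatrix}M&0&K\\0&\beta M&-M\\K&-M&0\end{bmatrix}\begin{bmatrix}\mathbf y\\\mathbf u\\\mathbf p\end{bmatrix}=\begin{bmatrix}\mathbf b\\\mathbf 0\\\mathbf d\end{bmatrix},\tag{1.1}$$

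where the *mass matrix* $M$ and the *stiffness matrix* $K$ are symmetric positive definite.

The main theorem of Pearson and Wathen [3, Theorem 4] states that their approximation to the Schur complement of (1.1) gives preconditioned eigenvalues in $[\frac12,1]$, for every $\beta$ and every mesh size $h$. We prove this theorem under the same hypotheses. Short proofs already exist [2, 4, 5, 7], and ours uses the same algebra as they do. The simplification is to remove their auxiliary constructions and to replace their two estimates by a single formula for the eigenvalue.

Section 2 recalls the approximation and the earlier arguments. Section 3 contains the proof, and extends it to nonsymmetric $K$ with positive semidefinite symmetric part. Section 4 identifies the cases of equality, and Section 5 concludes.

## 2 Earlier Proofs of the Bound

We first fix notation, and then describe three existing approaches. Only the definitions in Section 2.1 are needed for our proof.

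### 2.1 Background

We write $t=1/\sqrt\beta$ throughout. The Schur complement of (1.1), and the approximation called $\hat S_2$ in [3], are

$$S=KM^{-1}K+t^2M,\qquad \hat S=(K+tM)M^{-1}(K+tM).\tag{2.1}$$

Applying $\hat S^{-1}$ takes one product with $M$ and two solves with $K+tM$, for which multigrid can be used.

### 2.2 Proof by diagonalization

The original argument [3] rewrites the eigenvalue problem in terms of $K^{-1}M$, and diagonalizes that matrix through a similarity with a symmetric one. The eigenvalues of $\hat S^{-1}S$ are found to be $(\chi^2+\beta)/(\chi+\sqrt\beta)^2$, with $\chi$ an eigenvalue of $K^{-1}M$. This scalar function is then bounded above and below.

### 2.3 Proofs by Rayleigh quotients

Pearson, Stoll and Wathen [2] and Pearson and Wathen [4] avoid diagonalization when treating time-dependent and convection-diffusion problems. In the present setting their argument writes

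$$\frac{\mathbf v^TS\mathbf v}{\mathbf v^T\hat S\mathbf v}=\frac{\mathbf a^T\mathbf a+\mathbf c^T\mathbf c}{(\mathbf a+\mathbf c)^T(\mathbf a+\mathbf c)},\qquad \mathbf a=M^{-1/2}K\mathbf v,\quad \mathbf c=tM^{1/2}\mathbf v.$$

The upper bound follows from $\mathbf a^T\mathbf c\ge0$, and the lower bound from $(\mathbf a-\mathbf c)^T(\mathbf a-\mathbf c)\ge0$. Smears [7, Lemma 2.1] obtains the lower bound from a dual norm, the Cauchy–Schwarz inequality and Young's inequality.

### 2.4 Proof by matrix identities

The closest work is that of Porcelli, Simoncini and Tani [5], who allow inequality constraints as well. After scaling by $M^{-1/2}$, they derive the upper bound from the sign of $\hat S-S$. For the lower bound they use

$$2(WW^T+I)-(W+I)(W+I)^T=(W-I)(W-I)^T$$

with a suitable matrix $W$ [5, Propositions 4.2 and 4.4, Corollary 4.5]. For an empty active set, these two identities are equivalent to (3.1) below. A scaled and weighted form of $S=P+Q$ also appears in their proof of Proposition 4.7, where it is combined with matrix norm estimates. We therefore claim no novelty for the identities themselves.

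## 3 A Shorter Proof of the Bound

We complete the square in $S$ with the sign opposite to that in $\hat S$, and express both matrices through this square.

**Theorem 1** (Pearson and Wathen [3]) *Let $M,K\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $\beta>0$. Then $\hat S$ is nonsingular, and all eigenvalues of $\hat S^{-1}S$ are real and lie in $[\frac12,1]$.*

*Proof.* The matrix $P=(K-tM)M^{-1}(K-tM)$ is positive semidefinite, being of the form $DM^{-1}D^T$, and $Q=2tK$ is positive definite. Multiplying out gives $(K\pm tM)M^{-1}(K\pm tM)=S\pm Q$, that is,

$$S=P+Q,\qquad \hat S=P+2Q.\tag{3.1}$$

So $\hat S$ is positive definite. If $S\mathbf x=\mu\hat S\mathbf x$ with $\mathbf 0\ne\mathbf x\in\mathbb C^n$, then multiplication by $\mathbf x^*$ gives

$$\mu=\frac{p+q}{p+2q}\in\left[\tfrac12,1\right],\qquad\text{where } p=\mathbf x^*P\mathbf x\ge0,\quad q=\mathbf x^*Q\mathbf x>0.\tag{3.2}$$

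$\square$

Formula (3.2) is the mean of $1$ and $\frac12$ with weights $p$ and $2q$. The parameters $h$ and $\beta$ affect only the weights, which explains why the interval depends on neither. Table 1 compares the steps with those of the earlier proofs, specialized to (2.1).

| Proof | Preparation | Derivation of the bounds |
|---|---|---|
| [3] | Reduce to $K^{-1}M$ and diagonalize | Two scalar estimates |
| [2, 4] | Define two vectors using $M^{\pm1/2}$ | Two vector estimates |
| [7] | Characterize a dual norm | Drop a term for one; Cauchy–Schwarz and Young for the other |
| [5] | Scale by $M^{-1/2}$ | A separate quotient argument for each |
| Theorem 1 | Multiply out one product | Both read from (3.2) |

Table 1: Steps in the proofs of the bound. The earlier proofs also multiply out the product defining $\hat S$.

The same argument covers the nonsymmetric version of the bound, given in [4, Theorem 4.1] and [5, Corollary 4.5].

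**Theorem 2** *Let $M\in\mathbb R^{n\times n}$ be symmetric positive definite, let $K\in\mathbb R^{n\times n}$ have $K+K^T$ positive semidefinite, and let $\beta>0$. Then the conclusions of Theorem 1 hold for*

$$S=KM^{-1}K^T+t^2M,\qquad \hat S=(K+tM)M^{-1}(K+tM)^T.$$

*Proof.* Take the positive semidefinite matrices

$$P=(K-tM)M^{-1}(K-tM)^T,\qquad Q=t(K+K^T).$$

Since $(K\pm tM)M^{-1}(K\pm tM)^T=S\pm Q$, the identities (3.1) still hold. For any $\mathbf x\ne\mathbf 0$ we have $p,q\ge0$ and

$$p+2q\ \ge\ p+q=\mathbf x^*S\mathbf x\ \ge\ t^2\mathbf x^*M\mathbf x>0.$$

Hence $\hat S$ is positive definite, and each eigenvalue is again of the form $(p+q)/(p+2q)\in[\frac12,1]$. $\square$

**Note.** The sign condition on $K$ cannot be weakened. For any real $K$, a nonsingular $\hat S$ is positive definite, so the largest eigenvalue of $\hat S^{-1}S$ is the maximum of $\mathbf v^TS\mathbf v/\mathbf v^T\hat S\mathbf v$. This is at most $1$ exactly when $\hat S-S=t(K+K^T)$ is positive semidefinite.

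## 4 Sharpness of the Bound

Numerical experiments with $\hat S$ can be found in [3]. Here we use (3.1) to decide when the ends of the interval are reached.

**Theorem 3** *Under the hypotheses of Theorem 2,*

$$\ker\left(\hat S^{-1}S-\tfrac12I\right)=\ker(K^T-tM),\qquad \ker\left(\hat S^{-1}S-I\right)=\ker(K+K^T).$$

*Proof.* By (3.1), $S-\frac12\hat S=\frac12P$ and $S-\hat S=-Q$. Since $M^{-1}$ is positive definite, $P\mathbf x=\mathbf 0$ if and only if $(K-tM)^T\mathbf x=\mathbf 0$. $\square$

Now let $K$ and $M$ be fixed and symmetric positive definite. By Theorem 3, the value $\frac12$ is attained exactly when $1/\sqrt\beta$ is an eigenvalue of $M^{-1}K$. These eigenvalues are positive, so this happens for some $\beta$. The value $1$ is never attained. However, $\beta S$ and $\beta\hat S$ both tend to $M$ as $\beta\to0$, so $\hat S^{-1}S\to I$. Thus, even on a single mesh, no smaller closed interval is valid for all $\beta$.

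## 5 Conclusions

For symmetric positive definite $M$ and $K$, the Pearson–Wathen bound follows by writing $S=P+Q$ and $\hat S=P+2Q$ and testing the eigenvalue equation against its eigenvector. This gives the invertibility of $\hat S$, the reality of the spectrum and both ends of the interval together. The same decomposition applies whenever $K+K^T$ is positive semidefinite, and the null spaces of $P$ and $Q$ describe the cases of equality.
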